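# Compressive Identification of Sparse ARX Models Uniformly in the Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-data guarantees for ℓ₁ identification of sparse ARX models weaken as the noise decreases, because an over-parameterized regressor becomes singular in the noise-free limit. We give an estimator whose data requirement is independent of the noise level. The setting is a stable single-output system in stationary open-loop operation, with sub-Gaussian signals, bounded spectral spread of the input and of the noise filter, and at most $s$ nonzero parameters out of $p$. From $N\gtrsim s^3\log p$ regression equations, the estimator finds, with high probability, the exact minimizer of an information criterion over all supports of size at most $s$. It uses $(2s)^{O(s)}Np$ operations, whereas exhaustive search fits about $p^s$ models. Its excess prediction error is $O(\sigma_e^2s\log p/N)$, and without noise it returns the transfer function exactly. With noise, it recovers the support if $N\gtrsim s^3(s+\log p)$ and the nonzero coefficients are not too small. On a four-parameter example to which these guarantees apply, ℓ₁ minimization fails for every value of its tuning parameter.**

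***Index Terms*—Compressive sensing; system identification; ARX models; subset selection.**

## I. Introduction

When the delays and the relevant inputs of a system are unknown, an *AutoRegressive with eXogenous input* (ARX) model must contain many candidate terms, of which few are needed. Information criteria select among these terms reliably, but require a combinatorial search. Tóth, Sanandaji, Poolla and Vincent [1] proposed to replace the search by an ℓ₁ program, called *Compressive System Identification* (CSI). Their main theorem states that a white Gaussian input and a sufficiently long record ensure the recovery condition of Tropp [2].

Later work has strengthened the theory in several ways. Asymptotic support recovery is available for adaptively weighted ℓ₁ methods [3], [4]. Finite-sample bounds for the LASSO are known for stable time series [5], for autoregressions [6] and for sparse state-space models [7]. These bounds require a well-conditioned or incoherent regressor. Exhaustive search has also been analyzed for sparse autoregressions [8, Sec. 6.1], but its cost is that of enumerating all supports.

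For over-parameterized ARX models, good conditioning fails precisely when the data are accurate. Every delayed copy of the system equation is a linear relation among the regressors, violated only by the noise. Hence the conditioning deteriorates as the *Signal to Noise Ratio* (SNR) grows.

This paper removes the dependence on the SNR. For stable open-loop systems with bounded spectral spreads, we obtain:

1) Exact minimization of an information criterion from $O(s^3\log p)$ equations, in time linear in the size of the regression matrix for fixed $s$.
2) Error bounds and, under a lower bound on the coefficients, support recovery, with constants independent of the noise variance. The noise-free transfer function is recovered exactly.

Inputs may be multiple, colored and non-Gaussian. To our knowledge, this is the first guarantee for sparse ARX models that combines a sample size logarithmic in $p$, uniformity in the SNR, and a running time whose exponent in $p$ does not grow with $s$. The factor depending on $s$ is exponential.

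Sec. II recalls the CSI estimator. Sec. III presents the new estimator and the main theorem, and Sec. IV relates them to earlier methods. Sec. V shows that the theorem of [1] does not hold as stated and that a different estimator is needed. The main proof is in the Appendix.

## II. Compressive sensing

Consider a regression $Y=\Psi\theta_{\rm o}+E$, where $\Psi\in\mathbb R^{N\times p}$ has columns $\psi_\alpha$ and $\theta_{\rm o}$ has support $T$. After the columns are normalized, the CSI estimate solves

$$\min_\theta\ \|\theta\|_1\quad\text{s.t.}\quad\|Y-\Psi\theta\|_2\le\varepsilon. \tag{1}$$

Its analysis in [1] rests on the *Exact Recovery Coefficient* condition [2]

$$\mathrm{ERC}(\Psi,T)=1-\max_{\alpha\notin T}\|\Psi_T^+\psi_\alpha\|_1>0. \tag{2}$$

Theorem 2 of [1] asserts that (2) holds in expectation for large $N$, for every stable sparse ARX system with white Gaussian input. The results below use neither (2) nor a restricted eigenvalue condition.

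## III. Compressive system identification

### A. The ARX setting

Let the data be generated by

$$A(q^{-1})y(t)=B(q^{-1})^\top u(t)+e(t), \tag{3}$$

where $y(t)\in\mathbb R$, $u(t)\in\mathbb R^m$, $A(z)=1+\sum_{i=1}^na_iz^i$ and $B(z)=\sum_{i=0}^nb_iz^i$, with $m,n\ge1$. Put $G=B/A$. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of transfer functions are taken on the unit circle, using the Euclidean norm for vectors. Spectral densities are normalized so that their mean is the variance.

An index $\alpha=(j,i)\in\{0,\dots,m\}\times\mathbb Z$ specifies a channel and a lag:

$$\psi_{(0,i)}(t)=-y(t-i),\qquad\psi_{(j,i)}(t)=u_j(t-i)\quad(j\ge1).$$

The model uses the set $\mathcal I$ of output indices with lags $1,\dots,n$ and input indices with lags $0,\dots,n$. It has $p=n+m(n+1)$ parameters. Writing (3) for $t=1,\dots,N$ gives $Y=\Psi\theta_{\rm o}+E$. Only $Y$ and $\Psi$, that is, samples from times $1-n,\dots,N$, are used.

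**A1.** The support $T$ of $\theta_{\rm o}$ has at most $s$ elements, where $s\ge1$. The polynomial $A$ has no zero in $|z|\le1$, and $\max|A|\le\kappa\min|A|$ on $|z|=1$. The output is the stationary solution of (3).

**A2.** The noise is $e=\sigma_ew_0$ with $\sigma_e\ge0$. The input is a square-summable linear filtering of finitely many further sequences $w_1,w_2,\dots$. All variables $w_j(t)$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The input spectrum satisfies $\sigma_u^2I\preceq\Phi_u\preceq\rho\sigma_u^2I$ with $\sigma_u>0$.

White Gaussian input corresponds to $\rho=1$. No restriction is placed on $B$ beyond sparsity, and $A$ and $B$ may have common factors.

Let $\Gamma$ be the covariance matrix of the regressors. Suppose the true degrees are at most $n_{\rm o}<n$. Then $e(t-1),\dots,e(t-n+n_{\rm o})$ are combinations of regressors, so $\Gamma$ has at least $n-n_{\rm o}$ eigenvalues not exceeding $\sigma_e^2/\min|A|^2$. This is the degeneracy to be overcome.

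### B. Search over shifted templates

Write $\langle x,x'\rangle_N=N^{-1}\sum_{t=1}^Nx(t)x'(t)$, with norm $\|\cdot\|_N$. For $S\subset\mathcal I$, let $\mathrm{proj}_S$ be the orthogonal projection onto the column space of $\Psi_S$. Define

$$z_S=Y-\mathrm{proj}_SY,\qquad W(S)=\|z_S\|_N^2,\qquad J(S)=W(S)\exp(\lambda|S|). \tag{4}$$

Thus $\log J$ is an information criterion with penalty $\lambda$ per parameter. Let $c_N(S,S')$ be the cosine of the smallest angle between the column spaces of $\Psi_S$ and $\Psi_{S'}$, or zero if either space is trivial.

Regressors must sometimes be examined in groups. Take $B=1+aq^{-d}$ and $A=(1-q^{-1}/2)B$ with $0<|a|<1$. The delay $d$ cancels from $G$ and appears only in the small signal $y(t)-y(t-1)/2-u(t)=B^{-1}e(t)$. To isolate its delayed version, three regressors have to be used together. The algorithm learns such groups and then shifts them along the lag axis.

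For an index set $S$, let $S+d$ be the set obtained by adding $d$ to all lags. A *template* is either of the following:

- A finite set $\Pi$ containing an output index. Its *copies* are the sets $\Pi+d$, $d\in\mathbb Z$.
- The symbol $\mathsf U$, of size one. Its copies are all singletons consisting of an input index.

**Algorithm 1** (parameters $s,L,\lambda$). Ties between scores are broken arbitrarily. If there are fewer than $L$ candidates, all are kept.

1) *Templates.* Set $\mathcal D_1=\{\mathsf U,\{(0,1)\}\}$. For $k=2,\dots,s$, treat every pair $\Pi\in\mathcal D_i\setminus\{\mathsf U\}$, $\Pi'\in\mathcal D_{k-i}$, $1\le i<k$. A candidate is a copy $S'$ of $\Pi'$, disjoint from $\Pi$, such that $(\Pi\cup S')+d\subset\mathcal I$ for some $d$. With the smallest such $d$, its score is $c_N(\Pi+d,S'+d)$. For the $L$ highest scores, put $(\Pi\cup S')+d$ in $\mathcal D_k$.

2) *Supports.* Set $\mathcal L_0=\{\emptyset\}$. For $r=1,\dots,s$, treat every pair $S\in\mathcal L_{r-k}$, $\Pi\in\mathcal D_k$, $1\le k\le r$. Give each copy $S'\subset\mathcal I\setminus S$ of $\Pi$ the score $\|\mathrm{proj}_{S'}z_S\|_N$. For the $L$ highest scores, put $S\cup S'$ in $\mathcal L_r$.

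3) *Selection.* Let $\hat S$ minimize $J$ over $\mathcal L=\bigcup_r\mathcal L_r$, with ties resolved in favor of smaller cardinality. Return the least-squares estimate $\hat\theta$ on $\hat S$, with polynomials $\hat A,\hat B$.

### C. Recovery

Coefficients are measured relative to the scales

$$\Lambda_{(0,i)}=\|A\|_\infty,\qquad\Lambda_{(j,i)}=\big(\|B\|_\infty^2+\sigma_e^2/\sigma_u^2\big)^{1/2}\quad(j\ge1).$$

Put $\beta=\min_{\alpha\in T}|\theta_{{\rm o},\alpha}|/\Lambda_\alpha$, with $\beta=\infty$ if $T$ is empty. Note that $\beta$ does not decrease when the noise is reduced.

**Theorem 1 (Noise-uniform ARX recovery).** *There are constants $C_0,C_1,C_2$, depending only on $K$, with the following property. Assume A1 and A2, and let $\delta\in(0,1)$, $\ell\ge\log(4p/\delta)$ and*

$$L=\lceil C_0\kappa^2\rho^3s^4\rceil,\qquad\lambda=\frac{C_1\rho\ell}{N},\qquad N\ge C_2\kappa^2\rho^3s^3\ell. \tag{5}$$

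*Algorithm 1 uses $O((16L)^ss^2Np)$ arithmetic operations, where a singular value decomposition of order at most $s$ is counted as $O(s^3)$. With probability at least $1-\delta$:*

*(i) $\hat S$ minimizes $J$ over all $S\subset\mathcal I$ with $|S|\le s$.*

*(ii) The excess one-step prediction error satisfies*

$$(\hat\theta-\theta_{\rm o})^\top\Gamma(\hat\theta-\theta_{\rm o})\le18\lambda s\sigma_e^2. \tag{6}$$

*In particular, $\sigma_u^2\|\hat AG-\hat B\|_2^2\le18\lambda s\sigma_e^2$. If $\sigma_e>0$, then also*

$$\sum_{\alpha\in\mathcal I}(\hat\theta_\alpha-\theta_{{\rm o},\alpha})^2/\Lambda_\alpha^2\le36\lambda s. \tag{7}$$

*(iii) If $\sigma_e>0$, $\ell\ge s$ and $\beta^2\ge40\lambda$, then $\hat S=T$. Hence $\hat\theta$ equals the least-squares estimate on the true support.*

*(iv) If $\sigma_e=0$, then $\hat B/\hat A=G$, and $\hat\theta$ has the fewest nonzero entries among all parameter vectors in the model with this transfer function.*

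The proof is given in the Appendix. The algorithm needs upper bounds on $s,\kappa,\rho,K$, but no knowledge of $\sigma_e$, $\sigma_u$ or $\Gamma$.

For bounded $\kappa,\rho,K$ and fixed $\delta$, part (iii) gives exact support recovery from

$$N\gtrsim(s^3+\beta^{-2})(s+\log p)$$

equations. The running time is polynomial in $N$ and $p$ whenever $s\log s=O(\log p)$.

## IV. Comparison to other sparse estimators

### A. Information criteria

A penalty of order $\log p/N$ is that of the risk inflation criterion [9]. The passage from a global minimizer to an error bound such as (6) is also standard; see [8, Sec. 6.1] for autoregressions. The new part of Theorem 1 is that the minimizer lies in a computable list whose length depends on neither $p$ nor the SNR.

### B. ℓ₁ estimators

The bounds of [5] depend on the smallest eigenvalue of the spectral density of the observed signals. For $(y,u)$, this eigenvalue is $O(\sigma_e^2)$. The results of [6] concern systems without input, where this degeneracy does not occur, and [7] assumes mutual incoherence. The guarantees in [3], [4] are asymptotic in $N$. Sec. V shows that the difficulty at high SNR belongs to the estimator (1) itself.

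At a fixed SNR, ℓ₁ methods retain advantages: their running time is polynomial in $s$, and they may need fewer equations than (5).

### C. Methods for correlated regressors

Several ingredients have precedents for non-dynamic regression. Graphlet screening [10] splits a support into nearly orthogonal pieces and enumerates the pieces using pairwise correlations. Bühlmann et al. [11] merge groups of variables by canonical correlation to form one partition. The argument that some missing group reduces the residual appreciably is in the spirit of Das and Kempe [12].

The closest algorithmic result is that of Kelner, Koehler, Meka and Rohatgi [13], who enlarge the dictionary to accommodate near dependencies and bound its size by counting large correlations. They assume independent rows and a known covariance with $d$ outlying small eigenvalues. Either their sample size grows linearly in $d$, or their running time grows as $d^s$. At high SNR, our problem has $d\ge n-n_{\rm o}$.

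The additional fact used here is that a sparse combination of ARX regressors cannot have a sharply peaked spectrum, however much cancellation it contains. A group of regressors can therefore correlate strongly with only a few shifts of another group (Lemmas 1 and 2).

## V. Example

Let $n\ge4$, let $u$ and $e$ be independent white Gaussian sequences with $\sigma_u=1$, and let

$$y(t)=u(t)+2u(t-1)+2u(t-2)+u(t-3)+e(t). \tag{8}$$

**Proposition 1.** *For the system (8):*

*(a) If $n$ and $0<\sigma_e^2<15$ are fixed, then (2) fails for all large $N$, both almost surely and in expectation.*

*(b) Let $N\to\infty$ with $n\ge2N^2$ and $\sigma_e^2N\to0$. With probability tending to one, every solution of (1), for every $\varepsilon\ge0$, satisfies $\|\hat\theta-\theta_{\rm o}\|_2\ge0.1$ in the original coordinates. This holds with or without column normalization.*

*Proof.* (a) The output variance is $10+\sigma_e^2$. The population regression of $y(t-1)$ on $u(t),\dots,u(t-3)$ has coefficients $(0,1,2,2)$. By ergodicity, the corresponding normalized column satisfies

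$$\|\Psi_T^+\psi_{(0,1)}\|_1\to5/\sqrt{10+\sigma_e^2}>1$$

almost surely. Fatou's lemma gives the claim in expectation.

(b) In the original coordinates, the objective of (1) is $f(\theta)=\sum_\alpha\|\psi_\alpha\|_N|\theta_\alpha|$, and $f(\theta_{\rm o})\to6$ in probability. Multiplying (8) by $1-q^{-1}/2$ gives a vector $\theta'$ with $a_1=-1/2$ and input coefficients $(1,3/2,1,0,-1/2)$. Its residual is $e'(t)=e(t)-e(t-1)/2$, and $f(\theta')\to4+\sqrt{10}/2<5.59$.

The columns $u(t-jN)$, $j=1,\dots,2N$, form an $N\times2N$ matrix with independent standard Gaussian entries. With probability tending to one, its smallest singular value is at least $\sqrt N/3$ [14], and all its columns have $\|\cdot\|_N\le2$. There is then a vector $v$ on these columns with $\Psi v=e'$ and $\|v\|_2\le3\|e'\|_N$. Consequently $f(v)\le6\sqrt{2N}\|e'\|_N\to0$.

The vector $\theta'+v$ has zero residual, so it is feasible for every $\varepsilon$. With probability tending to one, all solutions therefore have $f(\hat\theta)\le5.6$, while $f(\theta_{\rm o})\ge5.9$. This gives $\sum_{\alpha\in T}\|\psi_\alpha\|_N|\hat\theta_\alpha-\theta_{{\rm o},\alpha}|\ge0.3$. The four weights tend to one, so Cauchy–Schwarz proves the claim. Without normalization the argument is the same, with $\|\theta'\|_1=4.5$. ∎

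Part (a) contradicts [1, Th. 2]. In equation (35) of its proof, the generally nonzero limit of the regression coefficient is assigned to $\sqrt N$ times that coefficient.

Part (b) also covers the LASSO at every penalty, since each LASSO solution solves (1) for some $\varepsilon$. In contrast, (8) has $s=4$, $\kappa=\rho=1$ and $\beta^2\ge1/37$ for $\sigma_e\le1$. Theorem 1 recovers its support from $O(\log(n/\delta))$ equations for every $0<\sigma_e\le1$.

## VI. Conclusions

Under A1 and A2, sparse ARX models can be identified from a number of equations that is logarithmic in the model size and independent of the noise level, without enumerating all supports. We do not claim that the factor $s^3$ is optimal, and the constants have not been optimized. A running time polynomial in $s$, removal of the dependence on $\kappa$, and closed-loop operation remain open.

## VII. Appendix

Write $\sigma=\sigma_e$ and $\gamma=2\rho\kappa^2$. For a finitely supported vector $v$, put $x_v=\sum_\alpha v_\alpha\psi_\alpha$. Let $V_S$ be the space of these processes with $v$ supported in $S$, with inner product $\langle x,x'\rangle=\mathbb E\,x(t)x'(t)$ and norm $\|\cdot\|$. Processes that agree almost surely are identified. If $v$ depends on the data, population quantities are evaluated with $v$ held fixed.

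Let $c(V,V')$ be the supremum of $|\langle x,x'\rangle|$ over unit vectors of $V$ and $V'$, or zero if either space is trivial. It is invariant under a common shift. Its sample version is $c_N(V,V')$.

### A. Population bounds

**Lemma 1.** *If $|S|=k$ and $x=x_v\in V_S$, then $\Phi_x\le\gamma sk\|x\|^2$ almost everywhere. If $\sigma>0$, then*

$$\sigma^2\sum_\alpha v_\alpha^2/\Lambda_\alpha^2\le2\|x\|^2. \tag{9}$$

*Proof.* Write $x=Py+Q^\top u$, where the Laurent polynomials $P,Q$ have at most $k$ nonzero scalar coefficients in total. By (3), $Ax=R^\top u+Pe$ with $R=PB+AQ$. Hence

$$\Phi_x=\frac{R^\top\Phi_u\bar R+\sigma^2|P|^2}{|A|^2}.$$

The vector polynomial $R$ has at most $2sk$ nonzero scalar coefficients. Cauchy–Schwarz gives $\|R\|_\infty^2\le2sk\|R\|_2^2$ and $\|P\|_\infty^2\le k\|P\|_2^2$. With $D=\sigma_u^2\|R\|_2^2+\sigma^2\|P\|_2^2$, it follows that

$$\Phi_x\le\frac{2\rho skD}{\min|A|^2},\qquad\|x\|^2\ge\frac{D}{\max|A|^2}.$$

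This proves the first claim. The formula for $\Phi_x$ also gives

$$\|x\|^2\ge\sigma_u^2\|PG+Q\|_2^2+\sigma^2\|P/A\|_2^2. \tag{10}$$

Thus $\sigma\|P\|_2\le\|A\|_\infty\|x\|$. Moreover, $\|Q\|_2\le\|PG+Q\|_2+\|B\|_\infty\|P/A\|_2$. By Cauchy–Schwarz and (10),

$$\sigma\|Q\|_2\le(\|B\|_\infty^2+\sigma^2/\sigma_u^2)^{1/2}\|x\|.$$

These two bounds imply (9). ∎

**Lemma 2.** *Let $V$ be a subspace of some $V_S$ with $S$ finite, and let $\Pi$ be a template of size $k$. Then*

$$\sum_{S'\text{ a copy of }\Pi}c(V,V_{S'})^2\le\gamma sk^2\dim V. \tag{11}$$

*Proof.* Choose an orthonormal basis $(x_i)$ of $V$. If $\Pi\ne\mathsf U$, choose also an orthonormal basis $(x'_j)$ of $V_\Pi$. Then $c(V,V_{\Pi+d})^2\le\sum_{i,j}\langle x_i,q^{-d}x'_j\rangle^2$. Parseval's identity and Lemma 1 give

$$\sum_{d\in\mathbb Z}\langle x_i,q^{-d}x'_j\rangle^2=\int|\Phi_{x_ix'_j}|^2\frac{d\omega}{2\pi}\le\int\Phi_{x_i}\Phi_{x'_j}\frac{d\omega}{2\pi}\le\gamma sk.$$

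Summation over $i,j$ proves (11).

For $v$ supported on input indices, A2 gives

$$\sigma_u^2\|v\|_2^2\le\|x_v\|^2\le\rho\sigma_u^2\|v\|_2^2. \tag{12}$$

By duality, $\sum_\alpha\langle x_i,\psi_\alpha\rangle^2\le\rho\sigma_u^2$, where $\alpha$ ranges over input indices. Since $\|\psi_\alpha\|^2\ge\sigma_u^2$, the sum in (11) for $\Pi=\mathsf U$ is at most $\rho\dim V$. ∎

### B. Sample bounds

We use the Hanson–Wright inequality [15]. If $w$ has independent centered entries of sub-Gaussian norm at most $K$, then for every square matrix $M$ and $\eta>0$,

$$|w^\top Mw-\mathbb E\,w^\top Mw|\le C_K(\|M\|_F\sqrt\eta+\|M\|\eta)$$

with probability at least $1-2\exp(-\eta)$.

**Lemma 3.** *Let $V,V'$ be fixed finite-dimensional spaces of linear filterings of the sequences $w_j$. Suppose $\Phi_x\le\phi\|x\|^2$ on $V$ and $\Phi_{x'}\le\phi'\|x'\|^2$ on $V'$. If $\eta\ge\dim V+\dim V'$, then with probability at least $1-2\exp(-\eta)$, all $x\in V$, $x'\in V'$ satisfy*

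$$|\langle x,x'\rangle_N-\langle x,x'\rangle|\le C\left(\sqrt{\frac{\min(\phi,\phi')\eta}{N}}+\frac{\sqrt{\phi\phi'}\,\eta}{N}\right)\|x\|\|x'\|, \tag{13}$$

*where $C$ depends only on $K$.*

*Proof.* For unit vectors $x,x'$, write their $N$ samples as $Mw$ and $M'w$. The matrix $MM^\top$ is the Toeplitz covariance of $x$, so $\|M\|^2\le\phi$ and $\|M\|_F^2=N$. The same holds for $M'$ with $\phi'$. Therefore

$$\|M^\top M'\|\le\sqrt{\phi\phi'},\qquad\|M^\top M'\|_F^2\le N\min(\phi,\phi').$$

Apply Hanson–Wright to $N\langle x,x'\rangle_N=w^\top M^\top M'w$. The infinite sequence $w$ is handled by truncation, which does not increase these norms, and passage to the limit in $L^1$.

Finally, take $1/4$-nets of the two unit spheres, with at most $9^{\dim V}$ and $9^{\dim V'}$ points. The supremum of a bilinear form is at most twice its maximum on the nets. A union bound with parameter $4\eta$ finishes the proof. ∎

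Set

$$\xi=\frac1{250},\qquad\tau(k,k')=\frac{\sqrt{kk'}}{\rho s},\qquad\nu^2=\frac{\lambda\sigma^2}{128\rho}.$$

**Lemma 4.** *Choose $C_1$ sufficiently large, and then $C_2\ge C_1$ sufficiently large. Then $\lambda s\le1$, and the following statements hold together with probability at least $1-\delta$.*

*(E1) For $S,S'\subset\mathcal I$ of sizes $k,k'\le2s$, and all $x\in V_S$, $x'\in V_{S'}$,*

$$|\langle x,x'\rangle_N-\langle x,x'\rangle|\le\xi\tau(k,k')\|x\|\|x'\|.$$

*(E2) $\sigma^2/2\le\|e\|_N^2\le2\sigma^2$, and $\|\mathrm{proj}_SE\|_N^2\le|S|\nu^2$ whenever $|S|\le2s$.*

*(E3) If $\ell\ge s$, then $\|\mathrm{proj}_{S\cup T}E\|_N^2\le(|S\setminus T|+1)\nu^2$ whenever $|S|\le s$.*

*Proof.* The bound $\lambda s\le1$ follows from (5). For (E1), apply Lemma 3 with $\phi=\gamma sk$, $\phi'=\gamma sk'$ and $\eta=2(k+k')\ell$. Here $\min(k,k')(k+k')\le2kk'$ and $\eta\le8s\ell$. The factor in (13) is thus at most

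$$C\sqrt{kk'}\left(2\sqrt{\gamma s\ell/N}+8\gamma s^2\ell/N\right).$$

By (5), this is at most $\xi\tau(k,k')$ for large $C_2$. Taking $S=S'$ gives, in particular,

$$\tfrac12\|x\|^2\le\|x\|_N^2\le2\|x\|^2\qquad(x\in V_S,\ S\subset\mathcal I,\ |S|\le2s). \tag{14}$$

Statements (E2) and (E3) are trivial if $\sigma=0$. Otherwise $\mathrm{span}(e)$ has $\phi=1$, and it is orthogonal to $V_{\mathcal I}$ by causality and A2. Apply Lemma 3 to $\mathrm{span}(e)$ paired with each of the following:

- itself, with $\eta=2\ell$;
- $V_S$, for $1\le|S|\le2s$, with $\eta=2|S|\ell$;
- $V_{S\cup T}$, for $|S\setminus T|=k\le s$, with $\eta=3(k+1)\ell$, provided $\ell\ge s$.

The first case gives the bounds on $\|e\|_N^2$. In the other two, $\phi'\eta\le12\gamma s^3\ell\le N$, so the first term of (13) dominates. With (14), the squared norm of the projection is at most $8C^2\sigma^2\eta/N$. This gives the stated bounds if $C_1\ge128\cdot24\,C^2$.

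For the union bound, put $\zeta=p\exp(-2\ell)\le\delta/48$. There are at most $p^k$ sets of size $k$, and at most $p^k$ sets $S\cup T$ with $|S\setminus T|=k$. The total failure probability is therefore at most $8\zeta^2+\zeta+4\zeta+4\zeta<\delta$. ∎

From now on we work on this event. We also discard a null set, so that all linear relations among $y$ and the regressors hold for their samples.

By (14), sampling identifies $V_S$ with the column space of $\Psi_S$ when $|S|\le2s$. For a subspace $V\subset V_S$, (E1) and (14) give

$$c_N\le2(c+\xi\tau),\qquad c\le2c_N+\xi\tau, \tag{15}$$

where both correlations refer to $(V,V_{S'})$ and $\tau=\tau(|S|,|S'|)$. We take $C_0=2\cdot160^2$, so that $L\ge160^2\gamma\rho^2s^4$.

### C. Decomposition into templates

**Lemma 5.** *Every $S\subset\mathcal I$ with $|S|\le s$ has a partition into blocks $S_i$, each a copy of a template constructed in Step 1, such that*

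$$\sum_i\|x_i\|_N^2\le8\rho\Big\|\sum_ix_i\Big\|_N^2\qquad\text{for all }x_i\in V_{S_i}. \tag{16}$$

*Proof.* Begin with singletons, which are copies of members of $\mathcal D_1$. Merge two blocks of sizes $k,k'$ whenever at least one contains an output index and their population correlation is at least $\tau/2$, where $\tau=\tau(k,k')$. Continue until no merge is possible.

We check that a merged block is again a copy of a constructed template. Shift both blocks so that one containing an output index becomes its template $\Pi$. The other becomes a candidate $S'$ in Step 1 for a pair $(\Pi,\Pi')$. By (15), its score is at least $\tau/8$.

Again by (15), any candidate with score at least $\tau/8$ has population correlation at least $\tau/32$ with $V_\Pi$. By Lemma 2, the number of such candidates is at most

$$\frac{1024\,\gamma s\,k'^2k}{\tau^2}=1024\,\gamma\rho^2s^3k'\le L.$$

Hence $S'$ is kept, as required.

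In the final partition, the blocks without an output index are input singletons. By (12), the squared norm of the sum of their components is at least $1/\rho$ times the sum of the squared norms. Every other pair of blocks has correlation below its merging threshold. Consequently

$$\Big\|\sum_ix_i\Big\|^2\ge\frac1\rho\sum_i\|x_i\|^2-\frac1{2\rho s}\Big(\sum_i\sqrt{|S_i|}\,\|x_i\|\Big)^2\ge\frac1{2\rho}\sum_i\|x_i\|^2.$$

Applying (14) to both sides gives (16). ∎

### D. Proof of Theorem 1

*Preliminary bounds.* For $|S|\le s$, let $\theta_S$ be a least-squares solution on $S$. Then $z_S=e+h_S$, where $h_S=x_{\theta_{\rm o}-\theta_S}\in V_{S\cup T}$. By (E2),

$$2|\langle e,h_S\rangle_N|\le4s\nu^2+\tfrac12\|h_S\|_N^2.$$

Since $4s\nu^2\le\lambda s\sigma^2/32\le\sigma^2/32$, we obtain

$$W(S)\ge\|e\|_N^2-4s\nu^2+\tfrac12\|h_S\|_N^2\ge\sigma^2/4. \tag{17}$$

Let $S_*$ be any set of least cardinality among the minimizers of $J$ over $|S|\le s$. Since $W(T)\le\|e\|_N^2$ and $\lambda s\le1$, the inequality $J(S_*)\le J(T)$ implies $W(S_*)\le(1+2\lambda s)\|e\|_N^2$. With (17), this gives

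$$\|h_{S_*}\|_N^2\le8s\nu^2+8\lambda s\sigma^2\le9\lambda s\sigma^2. \tag{18}$$

*Proof of (i).* It suffices to show $S_*\in\mathcal L$. Partition $S_*$ by Lemma 5. Suppose that $S\in\mathcal L$ is a union of blocks and $r=|S_*|-|S|\ge1$. We show that Step 2 adds another block to $S$. The claim then follows by induction from $S=\emptyset$.

Put $g=z_S-z_{S_*}\in V_{S_*}$. The residual $z_{S_*}$ is orthogonal to $V_{S_*}$ in the sample inner product. Also $J(S)>J(S_*)$, by the choice of $S_*$. Hence (17) gives

$$\|g\|_N^2=W(S)-W(S_*)>\lambda rW(S_*)\ge\lambda r\sigma^2/4. \tag{19}$$

In particular $g\ne0$, even when $\sigma=0$.

Write $g=\sum_ix_i$ with $x_i\in V_{S_i}$. The residual $z_S$ is orthogonal to the blocks contained in $S$. By Cauchy–Schwarz and (16),

$$\|g\|_N^2=\langle z_S,g\rangle_N\le\Big(\sum_{S_i\not\subset S}\|\mathrm{proj}_{S_i}z_S\|_N^2\Big)^{1/2}\sqrt{8\rho}\,\|g\|_N.$$

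The sizes of the remaining blocks sum to $r$. One of them, of size $k$ say, therefore has score at least

$$\mu=\sqrt{\frac{k}{8\rho r}}\,\|g\|_N>0.$$

Let $\Pi$ be its template. We bound the number of copies $S'\subset\mathcal I$ of $\Pi$ with score at least $\mu$.

By (19), $k\nu^2\le\mu^2/4$. Thus (E2) shows that every such copy satisfies $\|\mathrm{proj}_{S'}h_S\|_N\ge\mu/2$. On the other hand, $h_S=g+h_{S_*}$, so (18) and (19) give

$$\|h_S\|_N\le\|g\|_N+3\sigma\sqrt{\lambda s}\le7\sqrt{s/r}\,\|g\|_N.$$

For $V=\mathrm{span}(h_S)\subset V_{S\cup T}$, it follows that

$$c_N(V,V_{S'})\ge\frac1{40}\sqrt{\frac{k}{\rho s}}.$$

Since $\tau(|S\cup T|,k)\le\sqrt{2k/(\rho s)}$, (15) yields

$$c(V,V_{S'})\ge\Big(\frac1{80}-\sqrt2\,\xi\Big)\sqrt{\frac{k}{\rho s}}\ge\frac1{160}\sqrt{\frac{k}{\rho s}}.$$

Lemma 2 is deterministic, so it applies to the data-dependent space $V$. It bounds the number of these copies by $160^2\gamma\rho s^2k\le L$. The chosen block is therefore kept.

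This proves (i). It also shows that $\hat S$ has least cardinality among the global minimizers, so we may take $S_*=\hat S$.

*Proof of (ii).* Inequalities (14) and (18) give (6). For $x_{\hat\theta-\theta_{\rm o}}$ we have $P=A-\hat A$ and $Q=\hat B-B$, so $PG+Q=\hat B-\hat AG$. The other two bounds follow from (10) and (9).

*Proof of (iii).* Suppose $\hat S\ne T$. Put $k_+=|\hat S\setminus T|$ and $k_-=|T\setminus\hat S|$, so that $k_++k_-\ge1$. By (9) and (14), $\|h_{\hat S}\|_N^2\ge k_-\beta^2\sigma^2/4$, where the right side is read as zero if $k_-=0$. Using (E3) in the derivation of (17) gives

$$W(\hat S)-\|e\|_N^2\ge\tfrac18k_-\beta^2\sigma^2-2(k_++1)\nu^2\ge\lambda\sigma^2\Big(5k_--\frac{k_++k_-}{32}\Big).$$

For an upper bound, use $J(\hat S)\le J(T)$. Since $\lambda|k_--k_+|\le1$, we have $\exp(\lambda(k_--k_+))-1\le2\lambda k_--\lambda k_+/2$. Together with (E2), this gives

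$$W(\hat S)-\|e\|_N^2\le\lambda\sigma^2(4k_--k_+/4).$$

The two bounds imply $k_-+k_+/4\le(k_++k_-)/32$, a contradiction.

*Proof of (iv).* If $\sigma=0$, part (ii) gives $\hat B=\hat AG$. Any parameter vector with transfer function $G$ has zero residual, so $J$ vanishes on its support. If that support were smaller than $\hat S$, it would contradict the minimal cardinality of $\hat S$.

*Operation count.* Put $d_k=|\mathcal D_k|$. Then $d_1=2$ and $d_k\le L\sum_{i<k}d_id_{k-i}$. Comparison with the Catalan recursion gives

$$d_k\le2^k(4L)^{k-1},\qquad\sum_{i<k}d_id_{k-i}\le(8L)^k.$$

Next, $|\mathcal L_r|\le\sum_{k\le r}Ld_k|\mathcal L_{r-k}|$, so induction gives $|\mathcal L_r|\le(16L)^r$. Steps 1 and 2 thus treat $O((16L)^s)$ pairs.

Each pair has at most $3p$ candidates. Each score and each least-squares fit costs $O(Ns^2)$ operations, and the $L$ highest scores can be selected in linear time. The total is $O((16L)^ss^2Np)$. ∎
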